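# Short blocks suffice for composite likelihood selection of hidden Markov models

Claude

*Autonomous unpublished manuscript*

## Summary

Composite likelihood criteria aim at a composite Kullback–Leibler divergence, whereas forecasts are judged by the full divergence. We compare the two for stationary hidden Markov models with at most $k$ states, a common support, and uniform geometric rates of forgetting and mixing. The emission densities are otherwise arbitrary, and identifiability is not required. For every stationary true process, the candidate minimizing the composite divergence on blocks of $2k-1$ observations is within a constant factor of the best candidate in full divergence rate. The factor is large, but it depends only on $k$ and the geometric rates. The order $2k-1$ is exact: for each $k\ge2$, two such models cannot be separated by any composite likelihood whose components involve at most $2k-2$ observations. We deduce a finite-sample oracle inequality, with an extra term for the one-dimensional margin unless the candidates' margins have bounded ratios, and a uniform lower bound on the efficiency of the block likelihood.

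*Some key words:* Godambe information; hidden Markov model; Kullback–Leibler rate; misspecification; oracle inequality; tripletwise likelihood.

## 1 Introduction

Varin & Vidoni (2003) extended Akaike's criterion to composite likelihoods (Lindsay 1988). Their purpose was to choose a good forecasting model when every candidate may be wrong. To do so they replaced the Kullback–Leibler divergence by a sum of divergences between low-dimensional distributions. Later work describes such criteria in regular parametric models (Gao & Song 2010, Ng & Joe 2014). A more basic question is whether a model that is good for the composite target is also good for the original one. Their own application shows the difficulty: three different models for the Old Faithful data attain the same tripletwise likelihood.

We answer this question for hidden Markov models that forget their past uniformly. Block likelihoods for these models were studied by Rydén (1994). It is classical that models with $r$ and $s$ states coincide if they agree on $r+s-1$ consecutive observations (Gilbert 1959, Paz 1971). This says nothing about models that nearly agree, which is the case that matters in selection. Nor can one argue through the parameters, since overfitted models are not identifiable.

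The closest quantitative result we know is Proposition 2 of Abraham, Gassiat & Naulet (2023a), also used in Abraham, Gassiat & Naulet (2023b). It bounds the full divergence between two hidden Markov models by their discrepancy on triplets. It requires two states, emission densities bounded below, and hidden chains close to independence. Under misspecification, Lehéricy (2021) proves an oracle inequality for the full likelihood, with leading constant close to one, assuming that the true process mixes and forgets. For Besag's pseudolikelihood, comparisons follow from approximate tensorization of entropy (Koehler, Heckett & Risteski 2023).

Our comparison holds for any number of states and any stationary true process, with a constant that does not involve the emission densities. The main step shows that the difference between two models is forgotten geometrically fast *relative to its own size*, however small that size is.

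Section 2 defines the divergences and the class of models. Section 3 proves the comparison and shows where it is sharp. Section 4 treats selection from a finite sample and efficiency, and Section 5 returns to the Old Faithful models. Four lemmas are proved in the Appendix.

## 2 Composite and full divergences

Observations take values in a space $\mathcal Y$ with a $\sigma$-finite dominating measure. A *word* $w$ is a finite sequence of elements of $\mathcal Y$, called letters, and $|w|$ is its length. For a stationary process $f$, we write $f_n$ for the density of $n$ consecutive observations, $f(w)=f_{|w|}(w)$ and $f(v\mid w)=f(wv)/f(w)$. The empty word has density one.

**Definition 1.** For stationary processes $g$ and $f$, let
$$K_n(g,f)=\mathrm{KL}(g_n,f_n),\qquad K(g,f)=\lim_{n\to\infty}\frac{K_n(g,f)}n,\qquad d_n^2(g,f)=\int(\sqrt{g_n}-\sqrt{f_n})^2 .$$
The *block loglikelihood of order $m$*, based on $Y_1,\dots,Y_n$, is
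$$\mathrm{cl}(f)=\sum_{t=0}^{n-m}\log f(Y_{t+1},\dots,Y_{t+m}).$$

The composite Kullback–Leibler information associated with $\mathrm{cl}$ is $(n-m+1)K_m$. The rate $K$ is the excess logarithmic loss, per observation, of forecasts based on the whole past. Both $K_n$ and $d_n$ are non-decreasing in $n$, and $d_n^2\le K_n$.

To allow structural zeros, fix a measurable set of allowed pairs of letters, usually all pairs. A word is *admissible* if all its consecutive pairs are allowed. Fix $\kappa\ge1$ and put $\lambda=e^{-1/\kappa}$ and $\Lambda=e^\kappa$.

**Definition 2.** The class $\mathcal H(k,\kappa)$ consists of the stationary processes $f$ satisfying the following assumptions.

A. There are non-negative matrices $M(y)$, of order at most $k$, such that
$$f(y_1\cdots y_n)=\pi M(y_1)\cdots M(y_n)\mathbf 1 .$$
Here $\int M$ is stochastic, with positive stationary distribution $\pi$, and its order is the number of hidden states. Moreover, $f(w)>0$ exactly when $w$ is admissible.

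B. Whenever $uwv$ is admissible, with $w$ possibly empty,
$$\left|\log\frac{f(uwv)f(w)}{f(uw)f(wv)}\right|\le\kappa\lambda^{|w|}.$$

C. For admissible $u$ and $v$ and every $j\ge0$,
$$\left|\frac{\int_{\mathcal Y^j}f(uwv)\,dw}{f(u)f(v)}-1\right|\le\kappa\lambda^j .$$

Assumption B is forgetting and assumption C is mixing. With $w$ empty, B says that $f(uv)$ is within a factor $\Lambda$ of $f(u)f(v)$ when $uv$ is admissible. Hence $K_n(g,f)-\kappa$ is superadditive, and $K(g,f)\in[0,\infty]$ exists for every stationary $g$.

**Example** Let the transition matrix $\Gamma$ have all entries at least $\delta$. Let the emission densities be arbitrary, except that they do not all vanish at the same point. Then $M(y)=D(y)\Gamma$ with $D(y)$ diagonal, and the model belongs to $\mathcal H(k,1/\delta)$.

Indeed, C follows from $|(\Gamma^{j+1})_{ab}/\pi_b-1|\le\delta^{-1}(1-\delta)^j$. For B, define $\operatorname{diam}P=\max\log\{P_{ab}P_{cd}/(P_{ad}P_{cb})\}$ for a positive matrix $P$. The left side of B is at most the diameter of $\Gamma D(w_1)\Gamma\cdots D(w_j)\Gamma$, where $j=|w|$. The contraction theorem of Birkhoff (1957) gives
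$$\operatorname{diam}(PQ)\le\operatorname{diam}(P)\tanh\{\operatorname{diam}(Q)/4\}.$$
The diameter is therefore at most $2\log(1/\delta)\{(1-\delta)/(1+\delta)\}^j\le\delta^{-1}e^{-\delta j}$. Zero entries of $D$ are covered by continuity. $\diamond$

## 3 A comparison theorem

Throughout, $C$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $k$ and $\kappa$, and $\log C$ is bounded by a polynomial in $k$ and $\kappa$.

**Theorem 1.** *Let $f,h\in\mathcal H(k,\kappa)$ have $r$ and $s$ hidden states, and let $r+s-1\le m\le2k-1$.*

*(i) For every $n$,*
$$d_n^2(f,h)\le Cn\,d_m^2(f,h).$$

*(ii) For every stationary process $g$,*
$$C^{-1}K_m(g,h)\le K(g,h)\le C\{K(g,f)+K_m(g,h)\}.$$

*(iii) For every stationary $g$, if $f^*$ minimizes $K_{2k-1}(g,\cdot)$ over a family $\mathcal F\subseteq\mathcal H(k,\kappa)$, then*
$$K(g,f^*)\le C\inf_{f\in\mathcal F}K(g,f).$$

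Taking $g=f$ in (ii) shows that the composite and full divergences are equivalent on the whole class. Part (iii) says that the pseudo-true model of the block likelihood forecasts within a constant factor of the best candidate.

We first fix some notation. For admissible $ywy'$, with $y,y'$ letters and $|w|=j$, put
$$x_f=\frac{f(ywy')f(w)}{f(yw)f(wy')}=\frac{f(y'\mid yw)}{f(y'\mid w)},\qquad \Delta_j=\log x_f-\log x_h .$$
By B, $|\Delta_j|\le2\kappa\lambda^j$ and $|x_f-1|,\,|x_h-1|\le\Lambda\lambda^j$. For $|w|=t$, telescoping gives
$$\log\frac{f(y\mid w)}{h(y\mid w)}=\log\frac{f(y)}{h(y)}+\sum_{j=0}^{t-1}\Delta_j,\tag{1}$$
where $\Delta_j$ is evaluated at the last $j+2$ letters of $wy$.

Call a word *balanced* if it is admissible and $1/2\le h/f\le2$ on it. On balanced words, $|\log(f/h)|\le3|\sqrt{h/f}-1|$. On the others, $\max(f,h)\le12(\sqrt f-\sqrt h)^2$. Thus, under either $f$ or $h$,
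$$\mathrm{pr}(Y_1\cdots Y_n\text{ is not balanced})\le12\,d_n^2(f,h).\tag{2}$$

Finally, let $\phi$ be a bounded function of $n$ letters. The identity $g-f=(\sqrt g-\sqrt f)^2+2\sqrt f(\sqrt g-\sqrt f)$ gives
$$|E_g\phi-E_f\phi|\le d_n^2(g,f)\sup|\phi|+2d_n(g,f)(E_f\phi^2)^{1/2}.\tag{3}$$

*Proof.* Write $\varepsilon=d_m(f,h)$. Lemma 1 and Lemma 4 in the Appendix give, respectively,
$$K_n(g,f)\le(2n+8\kappa^4)K(g,f),\tag{4}$$
$$E_f\Delta_j^2\le C\lambda^j\varepsilon^2.\tag{5}$$

(i) Let $G$ be the set of balanced letters, and put
$$S_t=\int_{G^t}\{f\log(f/h)-f+h\},\qquad S_0=0 .$$
The integrand is at least $(\sqrt f-\sqrt h)^2$, so (2) gives $d_n^2(f,h)\le S_n+24n\varepsilon^2$.

For admissible $w\in G^t$, write $P=f(\cdot\mid w)$ and $Q=h(\cdot\mid w)$. Expanding $S_{t+1}$, we find
$$S_{t+1}-S_t=\int_{G^t}\Big[f\int_G\Big(P\log\frac PQ-P+Q\Big)+P(G^c)\,f\log\frac hf+Q(G^c)(f-h)\Big].$$
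By B and (2), $P(G^c)$ and $Q(G^c)$ are at most $12\Lambda\varepsilon^2$. Since $f\log(h/f)\le h$, the last two terms contribute at most $24\Lambda\varepsilon^2$.

On $G$ we have $|\log(P/Q)|\le\log(2\Lambda^2)$ wherever $P>0$. The inner integrand is therefore at most $\Lambda^2P\log^2(P/Q)$. By (1), (5) and Minkowski's inequality, the first term contributes at most
$$\Lambda^2\Big\{3\varepsilon+\sum_{j\ge0}(E_f\Delta_j^2)^{1/2}\Big\}^2\le C\varepsilon^2 .$$
Summing over $t$ proves (i).

(ii) The left inequality is (4), applied to $h$. For the right one, we may assume that $K(g,f)$ and $K_1(g,h)$ are finite. By (4), every $K_n(g,f)$ is then finite. Thus $g$ produces only admissible words, and $\log\{f(Y_1)/h(Y_1)\}$ is $g$-integrable. Averaging (1) gives
$$K(g,h)=K(g,f)+E_g\log\frac{f(Y_1)}{h(Y_1)}+\sum_{j\ge0}E_g\Delta_j.\tag{6}$$

We show that $E_f\Delta_j$ is of second order in $\varepsilon$. Write
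$$E_f\Delta_j=E_f(\Delta_j-1+e^{-\Delta_j})+E_f(1-e^{-\Delta_j}).$$
The first term lies between $0$ and $\Lambda^2E_f\Delta_j^2$.

For the second, fix an admissible $w$ of length $j$. Put $P^-(y)=f(yw)/f(w)$ and $P^+(y')=f(wy')/f(w)$, and define $Q^\pm$ from $h$ in the same way. Given $w$, the pair $(y,y')$ has density $P^-P^+x_f$ under $f$ and $Q^-Q^+x_h$ under $h$. When $w$ is empty and $yy'$ is forbidden, we set $x_f=x_h=0$. On the common supports, $x_h-1$ integrates to zero against $Q^-$ in $y$, and against $Q^+$ in $y'$. Therefore
$$E_f(1-e^{-\Delta_j}\mid w)=\iint P^-P^+(1-x_h)=\iint(P^--Q^-)(P^+-Q^+)(1-x_h).$$

By the triangle inequality, the $L^2$ norm of $\sqrt{f(w)}\,(\sqrt{P^\pm}-\sqrt{Q^\pm})$ is at most $2d_{j+1}(f,h)$. Hence $E_f\|P^\pm-Q^\pm\|_1^2\le16d_{j+1}^2(f,h)$. The Cauchy–Schwarz inequality, (5) and part (i) now yield
$$|E_f\Delta_j|\le\Lambda^2E_f\Delta_j^2+16\Lambda\lambda^jd_{j+1}^2(f,h)\le C(j+1)\lambda^j\varepsilon^2 .$$

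By (3), (4) and (5),
$$|E_g\Delta_j-E_f\Delta_j|\le C(j+2)\lambda^{j/2}\{K(g,f)+\varepsilon^2\}.$$
Inserting these two bounds in (6), we obtain
$$K(g,h)\le C\{K(g,f)+d_m^2(f,h)\}+E_g\log\frac{f(Y_1)}{h(Y_1)}.\tag{7}$$
The last term is at most $K_1(g,h)\le K_m(g,h)$. Also $d_m^2(f,h)\le2K_m(g,f)+2K_m(g,h)$. Another use of (4) proves (ii).

(iii) Apply (ii) with $h=f^*$ and $m=2k-1$, and use $K_m(g,f^*)\le K_m(g,f)\le CK(g,f)$. $\square$

The next result shows that the order cannot be lowered, that the constant in (i) cannot be polynomial, and that fast mixing of the hidden chain cannot replace B and C. Its first part adapts the moment matching familiar from binomial mixtures (Teicher 1963). Its third uses a rare state, as in Gassiat & Keribin (2000).

**Proposition.** *Let $k\ge2$ and $m=2k-1$, and let the observations be binary, with all pairs allowed.*

*(i) There are $f,h\in\mathcal H(k,2m)$ with $K(f,h)>0$ that give the same law to every set of at most $2k-2$ observations, consecutive or not.*

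*(ii) For $\kappa=m^4$, the constant in Theorem 1(i) is at least $2^{m-4}/m^4$.*

*(iii) There are two-state models $f^\eta$, whose transition matrices have second eigenvalue in $[0,1/2]$, and an independent sequence $h$, such that $K(f^\eta,h)/K_l(f^\eta,h)\to\infty$ as $\eta\to0$, for every fixed $l$.*

*Proof.* Let $\xi=\cos(2\pi U/m)$, with $U$ uniform on $\{0,\dots,m-1\}$. It takes $k$ values, each with probability at least $1/m$. Expanding powers of the cosine shows that $E\xi^j=0$ for odd $j<m$, and that $E\xi^m=2^{1-m}$.

At each step, let the hidden chain $X_t$ be redrawn from the law of $\xi$ with probability $a$, and otherwise keep its value. Let $Y_t\in\{-1,1\}$ have conditional mean $X_t$ under $f$ and $-X_t$ under $h$. By the Example, both models lie in $\mathcal H(k,m/a)$.

Given the redrawing times, $E_f\prod_{t\in S}Y_t$ is a product of moments of $\xi$ whose orders sum to $|S|$. Passing to $h$ multiplies it by $(-1)^{|S|}$. It vanishes when $|S|<m$ is odd, so all margins of order below $m$ agree. For $m$ consecutive sites it equals $(1-a)^{m-1}2^{1-m}\ne0$. Taking $a=1/2$ and using (4) proves (i).

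The same calculation gives $d_m^2(f,h)\le\|f_m-h_m\|_1\le2^{2-m}$. Take $a=m^{-3}$ and $n=m^3$. A run of $n$ plus signs has probability at least $1/(em)$ under $f$, and at most $\cos^{2n}\{\pi/(2m)\}\le e^{-2m}$ under $h$. Hence $d_n^2(f,h)\ge1/(4m)$, which proves (ii).

For (iii), let $h$ be independent Bernoulli$(1/8)$. Under $f^\eta$, state 0 emits Bernoulli$(1/8)$ and state 1 always emits 1. The transition probabilities from 0 to 1 and from 1 to 0 are $\eta\le1/2$ and $1/2$. For fixed $l$, the chi-squared bound gives $K_l(f^\eta,h)=O(\eta^2)$.

A run of $n$ ones has probability $8^{-n}$ under $h$, and at least $8^{-n}+\eta2^{-n}$ under $f^\eta$. Since $h$ is independent, $K\ge K_n/n\ge d_n^2/n$. Thus $\liminf_{\eta\to0}K(f^\eta,h)/\eta^2\ge2^{n-2}/n$ for every $n$. $\square$

In (i), the two models have the same composite likelihood on every dataset, for any weights, as long as each component involves at most $2k-2$ observations. For two-state models, then, pairwise likelihood can fail completely, while tripletwise likelihood satisfies Theorem 1.

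## 4 Selection from a finite sample

Let $m=2k-1$, $n\ge2m$, $\nu=n-m+1$ and $p=2m+8\kappa^4$. By Lemma 1, every $f\in\mathcal H(k,\kappa)$ and every function $\phi$ of $m$ letters satisfy
$$E_f\exp\Big\{\frac1p\sum_{t=0}^{n-m}\phi(Y_{t+1},\dots,Y_{t+m})\Big\}\le(E_fe^\phi)^{\nu/p}.\tag{8}$$

Consider finitely many models $\mathcal M_j\subseteq\mathcal H(k,\kappa)$, and suppose that $\mathrm{cl}$ has a measurable maximizer $\hat f_j$ in each. Let $\mathrm{pen}_j\ge0$ be any statistics. Let $\hat\jmath$ maximize $\mathrm{cl}(\hat f_j)-\mathrm{pen}_j$, and put $\hat f=\hat f_{\hat\jmath}$. The criterion of Varin & Vidoni is the case $\mathrm{pen}_j=-\mathrm{tr}(\hat J_j\hat H_j^{-1})$, provided the estimated score variance $\hat J_j$ is positive semidefinite and the estimated Hessian $\hat H_j$ is negative definite.

Suppose that $\mathcal M_j$ has $N_j$ *envelopes*. These are functions $q$ on $\mathcal Y^m$ with $\int q\le1+n^{-2}$, such that each $h\in\mathcal M_j$ satisfies $h_m\le q$ for one of them. Choose $c_j$ with $\sum_jN_je^{-c_j}\le1$, and put
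$$R=1+E\max_j(2pc_j-\mathrm{pen}_j)^+ .$$
Thus $R=1$ if $\mathrm{pen}_j\ge2pc_j$ for all $j$. For a fixed collection with $\log N_j=O(\log n)$, we can take $R=O(\log n)$ whatever the penalties.

**Theorem 2.** *If the data come from any stationary process $g$, then*
$$E\,K(g,\hat f)\le C\min_j\Big\{\inf_{f\in\mathcal M_j}K(g,f)+\frac{E\,\mathrm{pen}_j+R}{n}\Big\}+E\,K_1(g,\hat f).$$
*The following refinements hold with $C$ depending also on $B$.*

*(a) If $f(y)\le Bh(y)$ for all candidates $f,h$ and all letters $y$, the last term can be omitted.*

*(b) If $\mathcal Y$ is finite and every candidate gives each letter probability at least $1/B$, the last term can be omitted and $R$ can be replaced by one.*

The proof uses the argument of Barron & Cover (1991) under a candidate $f$, followed by a change of measure to $g$. A related change of measure appears in Lecestre (2023). It is the reason that $g$ need not even be ergodic.

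*Proof.* Fix $j$ and $f\in\mathcal M_j$ with $K(g,f)<\infty$. For an envelope $q$, put $\rho(q)=1-\int\sqrt{qf_m}$. If $q\ge h_m$, then $\sqrt q\le\sqrt{h_m}+\sqrt{q-h_m}$, and so
$$\rho(q)\ge\tfrac12d_m^2(f,h)-1/n .$$
Summing over the models and their envelopes, define
$$Z=\sum_l\sum_q\exp\Big\{-c_l+\frac{\nu\rho(q)}p+\frac{\mathrm{cl}(q)-\mathrm{cl}(f)}{2p}\Big\}.$$
Inequality (8), with $\phi=\frac12\log(q/f_m)$, gives $E_fZ\le1$. By Jensen's inequality, $E_g\log Z\le K_n(g,f)$.

An envelope of $\hat f$ satisfies $\mathrm{cl}(q)-\mathrm{cl}(f)\ge\mathrm{pen}_{\hat\jmath}-\mathrm{pen}_j$. Keeping only this term of $Z$, we get
$$\nu\,E\,d_m^2(f,\hat f)\le2pK_n(g,f)+E\,\mathrm{pen}_j+2R .$$
The main assertion follows from (4) and from (7) with $h=\hat f$.

In case (a), $\ell=\log(f_1/h_1)$ is bounded by $\log B$ in absolute value. Hence both $E_f\ell^2$ and $E_f\ell=E_f(\ell-1+e^{-\ell})$ are at most $Cd_1^2(f,h)$. By (3) and (4), the last term of (7) is absorbed by the others.

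In case (b), let $\hat g$ be the empirical law of the $\nu$ blocks. The selection rule gives $\mathrm{KL}(\hat g,\hat f_m)\le\mathrm{KL}(\hat g,f_m)+\mathrm{pen}_j/\nu$. Therefore
$$d_m^2(f,\hat f)\le4\,\mathrm{KL}(\hat g,f_m)+2\,\mathrm{pen}_j/\nu .$$
There are at most $B^m$ words of length $m$, and each admissible one has $f(w)\ge(\Lambda B)^{-m}$. Thus $\nu\,\mathrm{KL}(\hat g,f_m)\le C\sum_wV_w^2$, where $V_w=\sqrt\nu\{\hat g(w)-f(w)\}$.

By (8) and Hoeffding's lemma, $E_fe^{tV_w}\le e^{pt^2/8}$ for all real $t$. It follows that $E_f\exp(V_w^2/p)\le\sqrt2$, and changing measure gives $E_gV_w^2\le p\{K_n(g,f)+1\}$. We conclude as in case (a). $\square$

Theorem 1 also bounds the loss of efficiency, uniformly over emission families and parameter values.

**Corollary.** *(i) Let $f,h\in\mathcal H(k,\kappa)$, and suppose that some test based on $n_0$ observations separates them with both error probabilities at most $1/4$. Then choosing the model with larger $\mathrm{cl}$ errs with probability at most $\exp\{-n/(Cn_0)\}$.*

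*(ii) Consider a parametric submodel of $\mathcal H(k,\kappa)$ whose finite-dimensional densities are differentiable in quadratic mean at the true parameter. Let $I_n$ be the Fisher information of $n$ observations, and suppose that the variance $J$ of the composite score is non-singular. Then the Godambe information satisfies*
$$(\nu I_m)J^{-1}(\nu I_m)\ge I_n/C .$$

*Proof.* In (i), $d_{n_0}(f,h)\ge1/2$, so Theorem 1(i) gives $d_m^2(f,h)\ge1/(Cn_0)$. By (8) and Markov's inequality, each error probability is at most $\exp\{-\nu d_m^2(f,h)/(2p)\}$.

In (ii), expanding Theorem 1(i) to second order gives $I_n\le CnI_m$. Expanding (8) to second order gives $\mathrm{var}(\sum_t\phi)\le p\nu\,\mathrm{var}(\phi)$, first for bounded $\phi$ and then for square-integrable $\phi$. Hence $J\le p\nu I_m$, and the Godambe information is at least $\nu I_m/p$. $\square$

## 5 The Old Faithful geyser models

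Varin & Vidoni (2003, §4) fit four models to a binary series in which the pair 00 never occurs. The first-order Markov chain and hidden Markov model have two hidden states. The second-order versions have three, namely the pairs 01, 10 and 11.

Take 00 as the only forbidden pair, and restrict all parameters to a compact subinterval of $(0,1)$. The hidden chains are primitive, which gives C. For the Markov chains, B is immediate. In the hidden models an observed 0 reveals the state, so the ratio in B equals one unless $w$ is a run of ones. In that case it involves only powers of the primitive matrix $M(1)$, and B follows from the Perron–Frobenius theorem.

By Theorem 1, triplets suffice to compare the two first-order models, and blocks of five suffice to compare all four. Triplets are too short for the guarantee as soon as a three-state candidate enters. This agrees with the reported fits, in which the three larger models share the maximized tripletwise loglikelihood $-451.5889$.

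With blocks of five, Theorem 2(b) applies to any non-negative penalties with bounded means. For any stationary true process, the expected full divergence of the selected model is then at most a constant multiple of the best attainable divergence, plus $O(1/n)$.

## 6 Conclusions

For hidden Markov models with a common support and uniform forgetting and mixing, replacing the full divergence by the composite divergence of order $2k-1$ costs at most a constant factor. This holds under arbitrary stationary misspecification and at singular parameter values, and no smaller order has the same property in general.

The result preserves rates and orders of magnitude, but not the leading constants at which Akaike's bias correction aims. Our bound on $C$ is far too large for numerical use, and its best value is unknown even for two states. The proof relies on the matrix product form of the likelihood, so it does not cover hidden random fields or general state space models.

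## A Appendix

### Derivation of Lemmas 1–4

The first lemma is an approximate subadditivity of entropy. Its passage to (8) is the duality of Carlen & Cordero-Erausquin (2009).

**Lemma 1.** *Let $f\in\mathcal H(k,\kappa)$, let $P$ be any law on $\mathcal Y^T$, and let $P^{(t)}$ be its margin on coordinates $t+1,\dots,t+n$. Then*
$$\sum_{t=0}^{T-n}\mathrm{KL}(P^{(t)},f_n)\le(2n+8\kappa^4)\,\mathrm{KL}(P,f_T).$$
*Consequently (4) and (8) hold.*

*Proof.* Assume that the right side is finite. By the chain rule, $\mathrm{KL}(P,f_T)=\sum_{i=1}^Tk_i$, where $k_i$ is the mean divergence between the conditional laws of $Y_i$ given its past. For $|v|=n$, put $\bar f^{(t)}(v)=E_Pf(v\mid Y_1\cdots Y_t)$. By convexity,
$$\mathrm{KL}(P^{(t)},\bar f^{(t)})\le k_{t+1}+\dots+k_{t+n}.$$

Fix an admissible $v$. For $0\le i\le t$, let $W_i$ be the conditional density of $Y_{t+1}\cdots Y_{t+n}$ at $v$, given $Y_1\cdots Y_i$ and computed under $f$, divided by $f(v)$. This is an $f$-martingale with $W_0=1$, and C gives $|W_i-1|\le\kappa\lambda^{t-i}$. Pinsker's and Jensen's inequalities give $|E_P(W_i-W_{i-1})|\le\kappa\lambda^{t-i}\sqrt{2k_i}$. Hence
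$$\Big|\frac{\bar f^{(t)}(v)}{f(v)}-1\Big|\le e_t:=\kappa\sum_{i=1}^t\lambda^{t-i}\sqrt{2k_i}.$$
Since $(1-\lambda)^{-1}\le2\kappa$, Young's convolution inequality gives $\sum_te_t^2\le8\kappa^4\sum_ik_i$.

Apply the variational inequality $E_Q\phi\le\mathrm{KL}(Q,Q')+\log E_{Q'}e^\phi$ with $Q=P^{(t)}$, $Q'=\bar f^{(t)}$ and $\phi=\log(\bar f^{(t)}/f_n)$. We obtain
$$\mathrm{KL}(P^{(t)},f_n)\le2\,\mathrm{KL}(P^{(t)},\bar f^{(t)})+\log\int\frac{(\bar f^{(t)})^2}{f_n}\le2\sum_{i=t+1}^{t+n}k_i+e_t^2 .$$
Summing over $t$ proves the inequality. Taking $P=g_T$ and letting $T\to\infty$ gives (4).

For bounded $\phi$, the logarithm of the left side of (8) equals
$$\sup_P\Big\{\frac1p\sum_tE_{P^{(t)}}\phi-\mathrm{KL}(P,f_n)\Big\}\le\frac1p\sup_P\sum_t\{E_{P^{(t)}}\phi-\mathrm{KL}(P^{(t)},f_m)\}\le\frac\nu p\log E_fe^\phi,$$
where the margins now have length $m$. Truncation extends this to all $\phi$ with values in $[-\infty,\infty)$. $\square$

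The next lemma is a quantitative form of the classical equivalence theorem (Paz 1971). Part (b) was suggested by an inequality of Bochi (2003), which relates products of $D$ matrices of order $D$ to their joint spectral radius. We give a direct proof with an explicit constant.

**Lemma 2.** *(a) Let $a_n=\alpha^{\mathrm T}T^n\beta$, with $T$ a matrix of order at most $N$. If $\limsup|a_n|^{1/n}\le1$, then*
$$|a_n|\le(2N)^n\max_{j<N}|a_j| .$$

*(b) Let $A_1,A_2,\dots$ be independent, identically distributed, bounded random matrices of order $D$, and let $a_n=E(\alpha^{\mathrm T}A_1\cdots A_n\beta)^2$. If $\limsup a_n^{1/n}\le1$, then*
$$a_n\le e^{17D^3n}\max_{j<D}a_j .$$

*Proof.* (a) Take the monic polynomial of least degree in the shift operator that annihilates $(a_n)$. By the Cayley–Hamilton theorem, its degree is at most $N$. Suppose it has a root $z$ with $|z|>1$. Removing that factor gives a polynomial that maps $(a_n)$ to a geometric sequence of ratio $z$. The growth condition forces this sequence to vanish, contradicting minimality.

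All roots thus lie in the closed unit disc, so $|a_n|\le\sum_{i=1}^N\binom Ni|a_{n-i}|$ for $n\ge N$. The claim follows by induction, because $\sum_{i=1}^N\binom Ni(2N)^{-i}<1$.

(b) Put $N=D^2$. Factorizing the second moment matrix of the entries of $A_1$ gives matrices $B_1,\dots,B_N$ with $E(A_1\otimes A_1)=\sum_iB_i\otimes B_i$. For a word $w$ over $\{1,\dots,N\}$, let $B_w$ be the corresponding product. Put $F(w)=\alpha^{\mathrm T}B_w\beta$ and $b_n=\max_{|w|=n}|F(w)|$. Then
$$a_n=(\alpha\otimes\alpha)^{\mathrm T}\{E(A_1\otimes A_1)\}^n(\beta\otimes\beta)=\sum_{|w|=n}F(w)^2,$$
and so $b_n^2\le a_n\le N^nb_n^2$.

Let $b=\max_{j<N}b_j$. Part (a) gives $b_n\le(2N)^nb$ for $n\ge N$, so we may assume $b>0$. For $0<t\le t_0=(2N)^{-N}$ and $n\ge N$, we have $t^nb_n\le(2Nt)^Nb\le t^{N-1}b$. Therefore
$$S(t):=\sup_wt^{|w|}|F(w)|=\max_{j<N}t^jb_j>0 .$$
Thus $\log S$ is a maximum of at most $N$ affine functions of $\log t$. Within $[\log t_0-3N(D+1),\ \log t_0]$ there is then an interval $I$, of length $3(D+1)$, on which a single word $w$ attains $S(t)$.

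We claim that $|w|<D$. Otherwise write $w=u_iv_i$ with $|v_i|=i$, for $i=0,\dots,D$. The $D+1$ vectors $B_{v_i}\beta$ satisfy a non-trivial relation $\sum_ic_iB_{v_i}\beta=0$. On some subinterval of $I$ of length 3, a single index $j$ maximizes $|c_i|t^{-i}$. Comparing at the two ends of this subinterval shows that, at its midpoint,
$$|c_i|t^{-i}\le e^{-3|i-j|/2}|c_j|t^{-j}\qquad\text{for all }i .$$
Multiply the relation on the left by $\alpha^{\mathrm T}B_{u_j}$. Since $|u_jv_i|=|w|-j+i$, we find
$$S(t)=t^{|w|}|F(w)|\le\sum_{i\ne j}\Big|\frac{c_i}{c_j}\Big|\,t^{|w|}|F(u_jv_i)|\le S(t)\sum_{i\ne j}e^{-3|i-j|/2}<S(t).$$
This contradiction proves the claim.

For $\log t\in I$ we now have $t^nb_n\le|F(w)|\le\max_{j<D}\sqrt{a_j}$. Hence $a_n\le(N/t^2)^n\max_{j<D}a_j$, and
$$\log(N/t^2)\le\log N+2N\log(2N)+6N(D+1)\le17D^3 .\qquad\square$$

In the remaining lemmas, $f$, $h$ and $m$ are as in Theorem 1, and $d_n=d_n(f,h)$. We write $(\pi,M)$ and $(\tilde\pi,\tilde M)$ for the representations of $f$ and $h$, and $M(w)$ for the product along a word. The entries of $M(w)$ are at most $f(w)/\min_i\pi_i$, and similarly for $h$. This makes the normalized matrices below bounded; the size of that bound enters no constant.

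**Lemma 3.** *For every $n\ge1$, $d_n^2\le C^nd_m^2$.*

*Proof.* Let $G$ be the set of balanced letters. Apply Lemma 2(b) with $D=r+s$, $\alpha^{\mathrm T}=(\pi,-\tilde\pi)$, $\beta=\mathbf 1$ and
$$A_i=\frac{1_G(y_i)}{(2\Lambda)^{1/2}f(y_i)}\{M(y_i)\oplus\tilde M(y_i)\},$$
where the $y_i$ are independent with density $f_1$. Writing $\Pi=\prod_if(y_i)$, we have
$$a_n=(2\Lambda)^{-n}\int_{G^n}(f-h)^2/\Pi .$$
On admissible words in $G^n$, B gives $\Lambda^{-n}\Pi\le(\sqrt f+\sqrt h)^2\le4(2\Lambda)^n\Pi$. On inadmissible words both densities vanish. Together with (2), this yields
$$a_n\le4d_n^2\le8,\qquad d_n^2\le(2\Lambda^2)^na_n+24nd_1^2 .$$
The growth condition holds, and $\max_{j<D}a_j\le4d_m^2$. The result follows. $\square$

**Lemma 4.** *For every $n\ge0$, $E_f\Delta_n^2\le C\lambda^nd_m^2$.*

*Proof.* We begin with a bound that has no decay. The function $\Delta_n$ is a signed sum of $\log(f/h)$ at the four words $ywy'$, $w$, $yw$ and $wy'$. Also $|\Delta_n|\le2\kappa$ and $\min\{2\kappa,|\log(f/h)|\}\le8\kappa|\sqrt{h/f}-1|$. Hence
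$$E_f\Delta_n^2\le(32\kappa)^2d_{n+2}^2.\tag{9}$$
We shall combine (9) with the absolute bound from B by means of a linear recurrence.

Put $N=4k^8$, and let $L$ be the least integer such that
$$2N(2\Lambda)^{18}\lambda^L\le1.\tag{10}$$
Both $N$ and $L$ are bounded by polynomials in $k$ and $\kappa$. Fix $0\le i<L$, and let $n=i+jL$. Cut $ywy'$ into the $j+3$ pieces $y,z_0,z_1,\dots,z_j,y'$, where $|z_0|=i$ and $|z_l|=L$ for $l\ge1$. Let $\mathcal E_j$ be the set on which all pieces are balanced, and put
$$\eta_j=\int_{\mathcal E_j}f(ywy')(x_f-x_h)^2 .$$
On admissible words, $|\Delta_n|$ and $|x_f-x_h|$ are within a factor $\Lambda$ of each other. By (2),
$$E_f\Delta_n^2\le\Lambda^2\eta_j+48\kappa^2(j+3)\lambda^{2n}d_L^2.\tag{11}$$

On $\mathcal E_j$ define
$$\Omega=\frac{f(ywy')f(w)h(yw)h(wy')-h(ywy')h(w)f(yw)f(wy')}{f(y)^2f(y')^2\prod_{l=0}^jf(z_l)^4},$$
and put
$$a_j=\int_{\mathcal E_j}\Omega^2f(y)f(y')\prod_{l=0}^jf(z_l).$$
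If $ywy'$ is inadmissible, then $\Omega=0$. Otherwise its numerator equals
$$(x_f-x_h)f(yw)f(wy')h(yw)h(wy').$$
By B and balance, each of these four densities, and also $f(ywy')$, is within a factor $(2\Lambda)^{j+2}$ of the product of $f$ over its pieces. Consequently
$$(2\Lambda)^{-9(j+2)}\eta_j\le a_j\le(2\Lambda)^{9(j+2)}\eta_j.\tag{12}$$

Each of the two products in the numerator of $\Omega$ has two factors from $f$ and two from $h$. By A, therefore,
$$\Omega=\alpha(y,z_0)^{\mathrm T}Q(z_1)\cdots Q(z_j)\beta(y').$$
Here $Q(z)$ is the direct sum of two copies of
$$f(z)^{-4}\,M(z)\otimes M(z)\otimes\tilde M(z)\otimes\tilde M(z),$$
and $\alpha$, $\beta$ and $Q$ are bounded on balanced pieces. Integrating $\Omega^2$ shows that $a_j=\bar\alpha^{\mathrm T}T^j\bar\beta$ for fixed vectors $\bar\alpha,\bar\beta$. The matrix $T$ is the integral of $\{Q(z)\otimes Q(z)\}f(z)$ over balanced $z$, and its order is at most $(2k^4)^2=N$.

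By B, $\eta_j\le4\Lambda^2\lambda^{2jL}$. Thus (12) gives $\limsup a_j^{1/j}\le\gamma:=(2\Lambda)^9\lambda^{2L}$. Lemma 2(a), applied to $a_j/\gamma^j$, yields
$$a_j\le(2N\gamma)^j\max_{l<N}\gamma^{-l}a_l .$$
Using (12) on both sides, and then (10) and (9), we obtain
$$\eta_j\le C\{2N(2\Lambda)^{18}\lambda^{2L}\}^j\max_{l<N}\eta_l\le C\lambda^{jL}d_{NL+1}^2 .$$
Substitution in (11) gives $E_f\Delta_n^2\le C\lambda^nd_{NL+1}^2$. Lemma 3 completes the proof, and $\log C$ remains polynomial in $k$ and $\kappa$ because $NL$ is. $\square$
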